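\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\co}{\operatorname{co}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{Generalized Games over Banach Spaces with Coupled Constraints and Preferred Sets without Interior Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We strengthen the equilibrium theorem of Sultana and Valecha for generalized games with non-ordered, mid-point continuous preferences. In our theorem the preferred sets may have empty interior, the individual constraint maps need not be lower semi-continuous or closed, compactness may refer to a weak topology, and there may be countably many players. Since the normal cone operator can vanish in this setting, we replace it by a concave function built from the preference map. As a consequence, Rosen's theorem on shared constraints holds for any number of players with compact convex strategy sets in Banach spaces and continuous semistrictly quasi-concave payoffs. We also prove that the word ``semistrictly'' can be omitted if and only if the underlying Banach space is finite dimensional.
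\end{abstract}

\section{Introduction}\label{intro}
Games in which the options of a player are restricted by the choices of the others go back to Arrow-Debreu \cite{AD}. Let $\Lambda$ be a non-empty set of players, and let each $\nu\in\Lambda$ choose a strategy in a non-empty convex subset $C_\nu$ of a real Banach space $X_\nu$. Put
\[
C=\prod_{\nu\in\Lambda}C_\nu,\qquad X=\prod_{\nu\in\Lambda}X_\nu,
\]
and write $x=(x_\nu,x_{-\nu})$ to single out player $\nu$. A generalized game $\Gamma=(X_\nu,K_\nu,P_\nu)_{\nu\in\Lambda}$ is given by constraint maps $K_\nu:C\rightrightarrows C_\nu$ and preference maps $P_\nu:C\rightrightarrows X_\nu$. As in Shafer-Sonnenschein \cite{SS} and Yannelis-Prabhakar \cite{YP}, no completeness or transitivity is imposed. The set $\mathbb S(\Gamma)$ of equilibria consists of all $\bar x\in C$ with
\[
\bar x_\nu\in K_\nu(\bar x)\quad\text{and}\quad P_\nu(\bar x)\cap K_\nu(\bar x)=\emptyset\qquad(\nu\in\Lambda).
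\]
A payoff function $u_\nu:C\to\mathbb R$ corresponds to the preference map
\begin{equation}\label{payoff}
P_\nu(x)=\{y\in C_\nu\mid u_\nu(y,x_{-\nu})>u_\nu(x)\}.
\end{equation}
The \emph{jointly convex} games of Rosen \cite{Rosen} are those in which, for one convex set $\cX\subseteq C$,
\begin{equation}\label{shared}
K_\nu(x)=\{y\in C_\nu\mid (y,x_{-\nu})\in\cX\}\qquad(\nu\in\Lambda).
\end{equation}

Sultana-Valecha \cite[Theorem 5.4]{SV} proved that $\mathbb S(\Gamma)\neq\emptyset$ under the following hypotheses. The set $\Lambda$ is finite. Each $P_\nu$ is convex valued and mid-point continuous, with $x_\nu\notin P_\nu(x)$. Each $K_\nu$ is closed and lower semi-continuous, has non-empty convex values, and has relatively compact range in $C_\nu$. Their proof solves a quasi-variational inequality for an operator made of non-zero normals to the preferred sets. Normal cones are also used in \cite{BCG} for games in finite dimension. These hypotheses have three limitations. Mid-point continuity forces every non-empty $P_\nu(x)$ to have an interior point in $X_\nu$, which is impossible if it lies in the positive cone of $L^2[0,1]$. Norm compactness excludes balls of infinite dimensional spaces. Finally, the maps \eqref{shared} can fail to be lower semi-continuous even in $\mathbb R^3$ \cite[Example 3.6]{CC}.

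Several other results are close to ours. Cubiotti \cite{Cub} and Castellani-Giuli \cite{CG20,CG23} dispense with upper semi-continuity of the constraint maps while keeping lower semi-continuity, and \cite{CG23} allows countably many players. He-Yannelis \cite{HY} admit discontinuous preferences through the continuous inclusion property, which requires $P_\nu\cap K_\nu$ to stay non-empty near any point where it is non-empty; see \cite{CP} for an extension. For jointly convex games with concave payoffs one can add the payoffs \cite{NI,Rosen}, and convex games in function spaces are studied in \cite{BH}. This device is not available for ordinal preferences. In finite dimension, normal cones give equilibria of jointly convex games for semistrictly quasi-concave payoffs (Aussel-Dutta \cite{ADu}), quasi-concave payoffs (Bueno-Calder\'on-Cotrina \cite{BCC}, see also \cite{CC}) and non-ordered preferences (Sultana-Valecha \cite{SV23}).

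The purpose of this paper is to remove the three limitations together. We require mid-point continuity only of the cone of preferred directions, and only relative to $C_\nu$. We require lower semi-continuity only of one map that contains all unilateral deviations. We then construct a concave function that takes over the role of the normal cone operator, reformulate the game as a quasi-equilibrium problem, and solve that problem. The main result, Theorem \ref{main}, contains \cite[Theorem 5.4]{SV}, the theorem of \cite{SS}, and the existence theorems of \cite{Rosen,ADu,BCC} for continuous payoffs. It applies to games in which both the normal cone method and the continuous inclusion property fail (Example \ref{ex}). For jointly convex games we extend it to arbitrary sets of players (Theorem \ref{rosen}). Theorem \ref{dichotomy} shows that the passage to the cone cannot be omitted, and that the quasi-concave form of Rosen's theorem, with payoffs defined on $C$, is false in every infinite dimensional Banach space.

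\section{Notations and Definitions}
We write $\co A$ for the convex hull of $A$, $\ri C_\nu$ for the norm interior of $C_\nu$ in its affine hull, and $\pi_\nu$ for the projection of $X$ onto $X_\nu$. Finite sets are regarded as countable.

On each $X_\nu$ we fix a Hausdorff locally convex vector topology $\tau_\nu$ contained in the norm topology, for instance the norm, weak or weak$^*$ topology. Let $\tau$ be the product of the $\tau_\nu$. The product of the norm topologies is called the \emph{strong} topology. We use the following convention throughout: \emph{the current profile $x$ varies in $\tau$, while deviations and values of maps vary in the norm or strong topology.} Thus $K:C\rightrightarrows C$ is lower semi-continuous (l.s.c.) if $\{x\mid K(x)\cap V\ne\emptyset\}$ is $\tau$-open in $C$ for every strongly open $V$. A \emph{continuous selection of $K$ on $L\subseteq C$} is a $\tau$-to-strong continuous map $s:L\to X$ with $s(x)\in K(x)$ for all $x\in L$. The setting of \cite{SV} is the case where every $\tau_\nu$ is the norm topology.

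\begin{definition}\label{envelope}
Let $K:C\rightrightarrows C$ and $E=\{x\in C\mid x\in K(x)\}$. We call $K$ an \emph{envelope} for $\Gamma$ if
\[
x_\nu\in K_\nu(x)\quad\text{and}\quad K_\nu(x)\times\{x_{-\nu}\}\subseteq K(x)\qquad(x\in E,\ \nu\in\Lambda).
\]
An envelope is \emph{regular} if
\begin{itemize}
\item[(K1)] $K$ is l.s.c.\ with non-empty, convex, strongly closed values;
\item[(K2)] $K(C)\subseteq D=\prod_\nu D_\nu$, where each $D_\nu\subseteq C_\nu$ is norm bounded, $\tau_\nu$-compact and $\tau_\nu$-metrizable;
\item[(K3)] $E$ is $\tau$-closed in $C$.
\end{itemize}
\end{definition}

The product $\prod_\nu K_\nu$ is always an envelope. In a jointly convex game the constant map $K\equiv\cX$ is another one, and it is l.s.c.\ however the maps \eqref{shared} behave. More generally, any $K$ is an envelope for the constraints $K_\nu(x)=\{y\mid(y,x_{-\nu})\in K(x)\}$. The requirements on $D_\nu$ are met by norm compact sets, by weakly compact subsets of separable spaces, and by weak$^*$ compact subsets of duals of separable Banach spaces.

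We rely on two classical theorems.
\begin{itemize}
\item[-] (Michael \cite[Theorem 3.2$''$]{Michael}) An l.s.c.\ map from a paracompact Hausdorff space into a Banach space, with non-empty closed convex values, has a continuous selection.
\item[-] (Schauder-Tychonoff, in the form of \cite[Theorem 2]{Him}) A continuous map of a non-empty convex subset $Z$ of a Hausdorff locally convex space into a compact subset of $Z$ has a fixed point.
\end{itemize}
They are combined below in the manner of \cite{CG20,CG23}.

\begin{proposition}\label{selection}
Let $\Lambda$ be countable, let $K$ be a regular envelope and put $Z=\co D$. Every continuous selection of $K$ on a $\tau$-closed set $L\subseteq Z$ extends to a continuous selection on $Z$, and every continuous selection on $Z$ has a fixed point. The set $E$ is non-empty, compact and metrizable for $\tau$.
\end{proposition}
\begin{proof}
For each $n$, the convex combinations of $n$ points of $D$ form a $\tau$-compact set. Hence $(Z,\tau)$ is a regular Lindel\"of space, and so it is paracompact. Choose $d_\nu>0$ with $\sum_\nu d_\nu\sup_{z\in D_\nu}\|z\|<\infty$. Let $Y$ be the Banach space of all $x\in X$ for which the norm $\sum_\nu d_\nu\|x_\nu\|$ is finite. The inclusion of $Y$ in $X$ is strongly continuous, and on $D$ the topology of $Y$ is the strong topology. So $K:Z\rightrightarrows Y$ is l.s.c.\ with non-empty closed convex values. If $s$ is a continuous selection on $L$, these properties persist when $K(x)$ is replaced by $\{s(x)\}$ for $x\in L$, because $L$ is closed. Michael's theorem gives the extension.

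A continuous selection on $Z$ is $\tau$-to-$\tau$ continuous and takes values in $D\subseteq Z$, so it has a fixed point. Taking $L=\emptyset$ shows that $E\ne\emptyset$. Finally, $E$ is a closed subset of the compact metrizable space $(D,\tau)$.
\end{proof}

In particular, for $\bar x\in E$ and $y\in K(\bar x)$ there is a continuous selection $s$ on $E$ with $s(\bar x)=y$.

\begin{definition}\label{qep}
Let $\Psi(x,y)$ be a real function defined at least for $x\in E$ and $y\in K(x)$. A point $\bar x\in E$ is a \emph{relaxed solution} of the quasi-equilibrium problem $QEP(\Psi,K)$ if there is no continuous selection $s$ of $K$ on $E$ such that $\Psi(x,s(x))>0$ for all $x$ in some neighbourhood of $\bar x$ in $E$.
\end{definition}

When Proposition \ref{selection} applies and $\Psi$ is lower semi-continuous, this is the usual requirement that $\Psi(\bar x,y)\le0$ for all $y\in K(\bar x)$.

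\section{Directional Mid-point Continuity for Preference Maps}
In this section and the next we fix a player $\nu$ and a map $P:C\rightrightarrows X_\nu$. Define
\[
R(x)=\bigcup_{\lambda>0}\lambda\,(\co P(x)-x_\nu),\qquad \widehat P(x)=x_\nu+R(x).
\]
The set $R(x)$ of preferred directions is closed under addition and under multiplication by positive numbers. Moreover $P(x)\subseteq\widehat P(x)$, and $0\notin R(x)$ if and only if $x_\nu\notin\co P(x)$. Enlarging preferred sets along segments from $x_\nu$ is a device of Gale and Mas-Colell \cite{GM}. The next definition adapts the mid-point continuity of \cite{GR,SV}.

\begin{definition}\label{dmc}
A point $y\in C_\nu$ is \emph{stable for $P$ at $x$} if there are a neighbourhood $W$ of $x$ in $C$ and a neighbourhood $V$ of $y$ \emph{in $C_\nu$} such that $V\subseteq P(x')$ for all $x'\in W$. The map $P$ is
\begin{itemize}
\item[-] \emph{relatively mid-point continuous} if, for all $x\in C$ and $w\in P(x)\cap C_\nu$, there is $t\in(0,1]$ such that $x_\nu+t(w-x_\nu)$ is stable for $P$ at $x$;
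\item[-] \emph{directionally mid-point continuous} if $\widehat P$ is relatively mid-point continuous.
\end{itemize}
\end{definition}

\begin{remark}\label{small}
A point that is stable for $P$ is stable for $\widehat P$. If $P$ is directionally mid-point continuous and $w\in\widehat P(x)\cap C_\nu$, then $x_\nu+t(w-x_\nu)$ is stable for $\widehat P$ at $x$ for arbitrarily small $t>0$. To see this, apply the definition to $x_\nu+\varepsilon(w-x_\nu)$ with $0<\varepsilon<1$.
\end{remark}

The mid-point continuity assumed in \cite[Theorem 5.4]{SV} implies its lower and upper halves, which are conditions (L) and (U) below. We show that these two already imply our condition.

\begin{proposition}\label{compare}
Let $\Lambda$ be countable, let $\tau$ be the strong topology, and let $P$ be convex valued. Suppose that for all $x\in C$ and $w\in P(x)$,
\begin{itemize}
\item[(L)] for some $t\in(0,1]$, the point $x_\nu+t(w-x_\nu)$ is interior to $P(x)$ in $X_\nu$;
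\item[(U)] for some $t\in(0,1]$, the point $x_\nu+t(w-x_\nu)$ lies in $P(x')$ for all $x'$ near $x$.
\end{itemize}
Then $P$ is directionally mid-point continuous.
\end{proposition}
\begin{proof}
It suffices to show that the graph of $R$ is open in $C\times X_\nu$, since then the graph of $\widehat P$ is open too. By (L), each $R(x)$ is open. Suppose that $(x^k,v^k)\to(x,v)$ with $v\in R(x)$ and $v^k\notin R(x^k)$. By (U) we may assume $R(x^k)\ne\emptyset$. Separating $v^k$ from this open convex cone gives $f_k\in X_\nu^*$ with
\[
\|f_k\|=1,\qquad f_k(v^k)\le0,\qquad f_k\ge0\ \text{ on }R(x^k).
\]
Put $\varepsilon_k=\|x^k_\nu-x_\nu\|+\|v^k-v\|+1/k$. Then $f_k(v)\le\varepsilon_k$. For $d\in R(x)$, condition (U) gives $c>0$ with $x_\nu+cd\in P(x^k)$ for large $k$, and hence $f_k(d)\ge-\varepsilon_k/c$ for large $k$.

Given $h\in X_\nu$, choose $\delta>0$ with $v\pm\delta h\in R(x)$. Since $\pm\delta f_k(h)=f_k(v\pm\delta h)-f_k(v)$, the two estimates show that the sequence $f_k(h)/\varepsilon_k$ is bounded. As $\|f_k/\varepsilon_k\|\to\infty$, this contradicts the uniform boundedness principle.
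\end{proof}

Recall that a quasi-concave function $f$ is \emph{semistrictly quasi-concave} if $f(y)>f(z)$ implies $f(z+t(y-z))>f(z)$ for all $t\in(0,1]$.

\begin{proposition}\label{utility}
Let $u_\nu:C\to\mathbb R$ be upper semi-continuous, let $(x,y)\mapsto u_\nu(y,x_{-\nu})$ be lower semi-continuous on $C\times C_\nu$, and let each $u_\nu(\cdot,x_{-\nu})$ be quasi-concave. Then the map $P$ given by \eqref{payoff} is relatively mid-point continuous and $x_\nu\notin\co P(x)$ for all $x$. If each $u_\nu(\cdot,x_{-\nu})$ is semistrictly quasi-concave, then $P$ is also directionally mid-point continuous.
\end{proposition}
\begin{proof}
The set $P(x)$ is convex and omits $x_\nu$. The graph of $P$ is open in $C\times C_\nu$, so every point of $P(x)$ is stable. In the semistrict case, write $w\in\widehat P(x)\cap C_\nu$ as $w=x_\nu+\lambda(p-x_\nu)$ with $p\in P(x)$ and $\lambda>0$. For $t=\min\{1,1/\lambda\}$ the point $x_\nu+t(w-x_\nu)$ lies in $P(x)$, and so it is stable for $\widehat P$.
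\end{proof}

\section{Concave Gain Functions for Preference Maps}\label{gain}
Fix $\rho>0$ and put $B=\{z\in C_\nu\mid\|z\|<\rho\}$. Let $E\subseteq C$ be any set such that $x_\nu\in B$ and $x_\nu\notin\co P(x)$ for all $x\in E$. For $x\in E$ define
\begin{align*}
G(x)&=\{(y,r)\in B\times[0,1]\mid (y-x_\nu)+r(z-x_\nu)\in R(x)\text{ for all }z\in B\},\\
A(x)&=G(x)\cup\{(x_\nu,0)\}\cup(B\times\{-1\}).
\end{align*}
In words, any move costs at most $1$, staying put is worth $0$, and a move is worth $r$ if it outweighs the fraction $r$ of every other move. The \emph{gain function} $\psi:E\times B\to[-1,1]$ is
\begin{equation}\label{psi}
\psi(x,y)=\sup\{r\mid(y,r)\in\co A(x)\}.
\end{equation}
Measuring a preference by the size of a compensating move is in the spirit of Luenberger's benefit function \cite{Lu}. Here the compensating move ranges over all of $B$.

\begin{proposition}\label{concave}
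For every $x\in E$, the function $\psi(x,\cdot)$ is concave and $\psi(x,x_\nu)=0$.
\end{proposition}
\begin{proof}
Concavity follows from the convexity of $\co A(x)$, and $\psi(x,x_\nu)\ge0$ by definition. Suppose that $\psi(x,x_\nu)>0$. Write a point $(x_\nu,r)\in\co A(x)$ with $r>0$ as a convex combination of points of $A(x)$, and merge the terms from the convex set $B\times\{-1\}$. We obtain finitely many $(y_i,r_i)\in G(x)$, numbers $\alpha_i>0$ and $\beta\ge0$, and a point $z\in B$ with
\[
\sum_i\alpha_i(y_i-x_\nu)+\beta(z-x_\nu)=0,\qquad \gamma:=\sum_i\alpha_ir_i>\beta .
\]
In particular there is at least one index $i$. The point $z'=x_\nu+(\beta/\gamma)(z-x_\nu)$ lies in $B$. Therefore
\[
0=\sum_i\alpha_i\big[(y_i-x_\nu)+r_i(z'-x_\nu)\big]\in R(x),
\]
contrary to $x_\nu\notin\co P(x)$.
\end{proof}

We claim no continuity for $\psi$. The following two local bounds are all that we need.

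\begin{proposition}\label{positive}
If $\bar y\in B$ is stable for $\widehat P$ at $\bar x\in E$, then there is $r\in(0,1]$ such that $\psi\ge r$ on a neighbourhood of $(\bar x,\bar y)$ in $E\times B$.
\end{proposition}
\begin{proof}
Choose $\delta>0$ and a neighbourhood $W$ of $\bar x$ in $E$ such that, for $x\in W$, the set $\widehat P(x)$ contains all points of $C_\nu$ at distance less than $2\delta$ from $\bar y$. Take $r\in(0,1]$ with $2\rho r<\delta$. Let $x\in W$ and $y\in B$ with $\|y-\bar y\|<\delta$. For each $z\in B$, the point $(y+rz)/(1+r)$ lies in $C_\nu$ at distance less than $2\delta$ from $\bar y$, so it belongs to $\widehat P(x)$. This means that $(y-x_\nu)+r(z-x_\nu)\in R(x)$. Hence $(y,r)\in G(x)$ and $\psi(x,y)\ge r$.
\end{proof}

\begin{proposition}\label{interior}
Suppose that $\tau_\nu$ agrees with the norm topology on $C_\nu$. If $\bar x\in E$, $w\in B\cap\ri C_\nu$ and $t\in(0,1]$, then $\psi\ge-t$ on a neighbourhood of $(\bar x,\bar x_\nu+t(w-\bar x_\nu))$ in $E\times B$.
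\end{proposition}
\begin{proof}
The point $z=x_\nu+(y-x_\nu)/t$ lies in the affine hull of $C_\nu$, and it tends to $w$ as $(x,y)$ tends to the given pair. So $z\in B$ near that pair. Proposition \ref{concave} gives $\psi(x,y)\ge(1-t)\psi(x,x_\nu)+t\psi(x,z)\ge-t$.
\end{proof}

\section{Existence Results}
\subsection{Variational Reformulation of Generalized Games}
\begin{definition}\label{admissible}
Let $K$ be an envelope with fixed point set $E$. Player $\nu$ is \emph{admissible} if $x_\nu\notin\co P_\nu(x)$ for all $x\in E$ and at least one of the following holds:
\begin{itemize}
\item[(A1)] $P_\nu$ is directionally mid-point continuous;
\item[(A2)] $P_\nu$ is relatively mid-point continuous, $\tau_\nu$ agrees with the norm topology on $C_\nu$, and $\pi_\nu K(x)\cap\ri C_\nu\ne\emptyset$ for all $x\in E$;
\item[(A3)] $P_\nu$ is relatively mid-point continuous, $\tau_\nu$ agrees with the norm topology on $C_\nu$, and $(x_\nu,y_{-\nu})\in K(x)$ for all $x\in E$ and $y\in K(x)$.
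\end{itemize}
\end{definition}

Condition (A1) is the principal case and places no further demand on $K$. The last requirement in (A3) is automatic for $K=\prod_\nu K_\nu$. Different players may satisfy different conditions.

Suppose that $\Lambda$ is countable, that $K$ is a regular envelope and that all players are admissible. For each $\nu$ choose $\rho_\nu>\sup_{z\in D_\nu}\|z\|$, and let $B_\nu$ and $\psi_\nu:E\times B_\nu\to[-1,1]$ be as in Section \ref{gain}. If $\nu$ satisfies (A1), put
\[
O_\nu=\{x\in E\mid \widehat P_\nu(x)\cap\pi_\nu K(x)\ne\emptyset\}.
\]
Otherwise put $O_\nu=E$.

Each $O_\nu$ is open in $E$. Indeed, in case (A1) let $x\in E$ and $w\in K(x)$ with $w_\nu\in\widehat P_\nu(x)$. The segment from $x$ to $w$ lies in $K(x)$, and it contains a point whose $\nu$-th coordinate is stable for $\widehat P_\nu$ at $x$. As $K$ is l.s.c., all points of $E$ near $x$ belong to $O_\nu$.

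Fix a metric for $(E,\tau)$ and numbers $c_\nu>0$ with $\sum_\nu c_\nu=1$. With the convention $\operatorname{dist}(x,\emptyset)=\infty$, the weight
\[
\lambda_\nu(x)=c_\nu\min\{1,\operatorname{dist}(x,E\setminus O_\nu)\}
\]
is continuous on $E$ and positive exactly on $O_\nu$. In analogy with the weighted sums of payoffs in \cite{NI,Rosen}, define
\begin{equation}\label{Psi}
\Psi(x,y)=\sum_{\nu\in\Lambda}\lambda_\nu(x)\,\psi_\nu(x,y_\nu),\qquad x\in E,\ y\in\prod_\nu B_\nu .
\end{equation}
By Proposition \ref{concave}, $\Psi(x,\cdot)$ is concave and $\Psi(x,x)=0$.

A unilateral deviation at $\bar x$ may be feasible at nearby profiles only if the other players move as well, and their losses could then exceed the gain of the deviating player. The next proof controls these losses by mixing in a small move for each of the other players.

\begin{theorem}\label{reformulation}
Let $\Lambda$ be countable, let $K$ be a regular envelope for $\Gamma$, and let all players be admissible. Then every relaxed solution of $QEP(\Psi,K)$, with $\Psi$ given by \eqref{Psi}, belongs to $\mathbb S(\Gamma)$.
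\end{theorem}
\begin{proof}
Let $\bar x\in E\setminus\mathbb S(\Gamma)$. We construct a continuous selection $s$ on $E$ with $\Psi(x,s(x))>0$ near $\bar x$.

\emph{Step 1: the deviating player.} Since $\bar x_\mu\in K_\mu(\bar x)$ for all $\mu$, there are $\nu$ and $z\in P_\nu(\bar x)\cap K_\nu(\bar x)$. The convex set $K(\bar x)$ contains both $\bar x$ and $(z,\bar x_{-\nu})$. Hence $\bar x\in O_\nu$. By admissibility and Remark \ref{small}, the segment between these two points contains some $y\in K(\bar x)$ such that $y_{-\nu}=\bar x_{-\nu}$ and $y_\nu$ is stable for $\widehat P_\nu$ at $\bar x$. Proposition \ref{positive} gives $r\in(0,1]$ with $\psi_\nu\ge r$ near $(\bar x,y_\nu)$. Put
\[
\varepsilon=\lambda_\nu(\bar x)\,r/13\in(0,1).
\]

\emph{Step 2: the other players.} Choose a finite set $F\subseteq\Lambda\setminus\{\nu\}$ such that $\lambda_\mu(\bar x)>0$ for $\mu\in F$ and such that
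\begin{equation}\label{tail}
\sum_{\mu\notin F\cup\{\nu\}}\lambda_\mu(x)<\varepsilon
\end{equation}
holds at $x=\bar x$. The series converges uniformly, so \eqref{tail} holds near $\bar x$. Let $F_2$ be the set of players in $F$ who satisfy (A3), and let $F_1=F\setminus F_2$.

For $\mu\in F_1$ there is $w^\mu\in K(\bar x)$ such that, for arbitrarily small $t>0$, we have $\psi_\mu\ge-\varepsilon$ near $(\bar x,\bar x_\mu+t(w^\mu_\mu-\bar x_\mu))$. Under (A1) this follows from $\bar x\in O_\mu$, Remark \ref{small} and Proposition \ref{positive}. Under (A2) it follows from Proposition \ref{interior}. Writing $t=b_\mu/(1+b_\mu)$, we can therefore choose numbers $b_\mu>0$ with $b:=\sum_{\mu\in F_1}b_\mu<\varepsilon$ and
\begin{equation}\label{protect}
\psi_\mu\ge-\varepsilon\quad\text{near}\quad\Big(\bar x,\frac{\bar x_\mu+b_\mu w^\mu_\mu}{1+b_\mu}\Big)\qquad(\mu\in F_1).
\end{equation}

\emph{Step 3: the selection.} By Proposition \ref{selection} there are continuous selections $s^0$ and $s^\mu$ $(\mu\in F_1)$ on $E$ with $s^0(\bar x)=y$ and $s^\mu(\bar x)=w^\mu$. Their convex combination
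\[
\sigma=\frac{1}{1+b}\Big(s^0+\sum_{\mu\in F_1}b_\mu s^\mu\Big)
\]
is a continuous selection. Put $s_\mu(x)=x_\mu$ for $\mu\in F_2$ and $s_\mu(x)=\sigma_\mu(x)$ for all other $\mu$. Applying (A3) to the players of $F_2$ one at a time shows that $s$ is a continuous selection of $K$ on $E$.

\emph{Step 4: the estimate.} Let $x\in E$ be close to $\bar x$. By concavity and $\psi_\nu\ge-1$,
\[
\psi_\nu(x,s_\nu(x))\ge\frac{\psi_\nu(x,s^0_\nu(x))-b}{1+b}\ge\frac{r-b}{1+b}\ge\frac r2-\varepsilon .
\]
For $\mu\in F_1$ put $v_\mu=(s^0_\mu+b_\mu s^\mu_\mu)/(1+b_\mu)$. As $s^0_\mu(\bar x)=\bar x_\mu$, \eqref{protect} gives $\psi_\mu(x,v_\mu(x))\ge-\varepsilon$. The point $s_\mu(x)$ is a convex combination of $v_\mu(x)$, with weight $(1+b_\mu)/(1+b)$, and of other points of $B_\mu$. Hence
\[
\psi_\mu(x,s_\mu(x))\ge\frac{-(1+b_\mu)\varepsilon-(b-b_\mu)}{1+b}\ge-2\varepsilon .
\]
For $\mu\in F_2$ we have $\psi_\mu(x,s_\mu(x))=0$. For the remaining players we use $\psi_\mu\ge-1$ and \eqref{tail}. Since $\sum_\mu\lambda_\mu\le1$ and $\lambda_\nu(x)\ge\lambda_\nu(\bar x)/2$ near $\bar x$, we obtain
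\[
\Psi(x,s(x))\ge\frac{\lambda_\nu(x)\,r}{2}-3\varepsilon\ge\frac{\lambda_\nu(\bar x)\,r}{4}-3\varepsilon>0 .
\]
Only finitely many neighbourhoods of $\bar x$ were used, so $\bar x$ is not a relaxed solution.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Lambda$ be countable. If $\Gamma$ has a regular envelope for which all players are admissible, then $\mathbb S(\Gamma)\ne\emptyset$.
\end{theorem}
\begin{proof}
By Theorem \ref{reformulation} it is enough to find a relaxed solution of $QEP(\Psi,K)$. Suppose there is none. As $E$ is compact, there are an open cover $W_1,\dots,W_n$ of $E$ and continuous selections $s^1,\dots,s^n$ on $E$ with $\Psi(x,s^j(x))>0$ for $x\in W_j$. Take a continuous partition of unity $(\beta_j)$ subordinate to this cover. Then $s=\sum_j\beta_js^j$ is a continuous selection on $E$, and
\[
\Psi(x,s(x))\ge\sum_j\beta_j(x)\Psi(x,s^j(x))>0=\Psi(x,x)\qquad(x\in E).
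\]
So $s(x)\ne x$ for all $x\in E$. By Proposition \ref{selection}, $s$ extends to a continuous selection on $\co D$, and the extension has a fixed point. A fixed point of a selection of $K$ lies in $E$, which is a contradiction.
\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem 5.4]{SV}, as recalled in Section \ref{intro}, take the norm topologies and $K=\prod_\nu K_\nu$. This map is l.s.c.\ and closed, with non-empty compact convex values, so it is a regular envelope. Every player satisfies (A1) by Proposition \ref{compare}. Thus Theorem \ref{main} contains that theorem. The same envelope with (A3) gives the theorem of \cite{SS}, in which the preferences have open graph in $C\times C_\nu$. Choosing coarser topologies $\tau_\nu$ weakens the compactness requirement, and continuity in $x$ is then required for the coarser topology. The results of \cite{CP,CG20,CG23,HY} allow some discontinuities or non-closed values that we exclude, and we do not claim to contain them.
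\end{remark}

\begin{example}\label{ex}
Take two players, the norm topologies, and the compact convex sets
\[
C_1=\{(m,q)\in\mathbb R^2\mid m^2\le q\le m\},\quad C_2=\{y\in\ell^2\mid |y_n|\le2^{-n}\ \text{for } n\ge1\}.
\]
The function $\omega(y)=\sum_ny_n$ is affine and continuous on $C_2$, with values in $[-1,1]$. Let the constraints be given by \eqref{shared} with
\[
\cX=\{((m,q),y)\in C\mid m^2\le q\,(1-\omega(y))\}.
\]
This set is compact, and it is convex because $(q,v)\mapsto\sqrt{qv}$ is concave on $[0,\infty)^2$. Its geometry is similar to that of \cite[Example 3.6]{CC}. Let $\delta:C\to(0,\infty)$ be any function, possibly discontinuous. For $x=((m,q),y)$ put
\begin{align*}
P_1(x)&=\{(m',q')\in C_1\mid m'<m\},\\
P_2(x)&=\{y'\in C_2\mid 0<\omega(y')-\omega(y)<\delta(x)\}.
\end{align*}
Then $\widehat P_1(x)\cap C_1=P_1(x)$ and $\widehat P_2(x)\cap C_2=\{y'\in C_2\mid\omega(y')>\omega(y)\}$. Both maps have relatively open graphs, so Theorem \ref{main} applies with $K\equiv\cX$ and (A1).

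At the feasible point $0$ we have $P_1(0)=\emptyset$ and $P_2(0)\cap K_2(0)=P_2(0)\ne\emptyset$. At the feasible points $x=((m,m^2),0)$ with $0<m\le1$ we have $K_2(x)=\{y'\in C_2\mid\omega(y')\le0\}$, so $P_2(x)\cap K_2(x)=\emptyset$. Thus $K_2$ is not l.s.c., and neither map $P_\nu\cap K_\nu$ has the continuous inclusion property at the non-equilibrium point $0$.

Furthermore, suppose that $f\in\ell^2$ is non-positive on $P_2(0)$. Then it is non-positive on every finitely supported vector with positive sum, in particular on $e_1+k(e_i-e_j)$ for all $k\in\mathbb R$. So $f_i=f_j$ for all $i,j$, and $f=0$. The normal cone to $P_2(0)$ at $0$ is therefore $\{0\}$, and no principal operator as in \cite[Proposition 4.4]{SV} exists.
\end{example}

\subsection{Jointly Convex Games}
For a shared constraint the set of players may be arbitrary. For $S\subseteq\Lambda$ we write $x_S=(x_\nu)_{\nu\in S}$.

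\begin{theorem}\label{rosen}
Let the constraints be given by \eqref{shared}, where $\cX\subseteq C$ is non-empty, convex and $\tau$-compact. For every $\nu\in\Lambda$ assume that
\begin{itemize}
\item[(a)] $\pi_\nu\cX$ is norm bounded and $\tau_\nu$-metrizable, and $x_\nu\notin\co P_\nu(x)$ for $x\in\cX$;
\item[(b)] either $P_\nu$ is directionally mid-point continuous, or $P_\nu$ is relatively mid-point continuous and $\pi_\nu\cX$ is finite dimensional;
\item[(c)] there is a countable set $J_\nu\subseteq\Lambda$ such that $P_\nu(x)$ depends only on $x_{J_\nu}$.
\end{itemize}
Then $\mathbb S(\Gamma)\ne\emptyset$.
\end{theorem}
\begin{proof}
Both notions in Definition \ref{dmc} are preserved when the strategy sets are replaced by convex subsets, with the sets $P_\nu(x)$ unchanged. They are also preserved when the strategies of some other players are frozen.

First let $\Lambda$ be countable. Replace each $C_\nu$ by $\pi_\nu\cX$, which does not change the equilibria. Then $K\equiv\cX$ is a regular envelope with $E=\cX$. If $C_\nu$ is finite dimensional, then $\tau_\nu$ agrees with the norm topology on $C_\nu$, and $\pi_\nu K(x)=C_\nu$ contains the non-empty set $\ri C_\nu$. So each player satisfies (A1) or (A2), and Theorem \ref{main} applies.

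In general, for $S\subseteq\Lambda$ and $a\in\prod_{\nu\in S}C_\nu$ put $\cX_a=\{x\in\cX\mid x_S=a\}$. Call $(S,a)$ \emph{settled} if $\cX_a\neq\emptyset$ and $P_\nu(x)\cap K_\nu(x)=\emptyset$ for all $x\in\cX_a$ and $\nu\in S$. The pair with $S=\emptyset$ is settled. Order the settled pairs by extension. The union of a chain is settled, because the corresponding sets $\cX_a$ are non-empty, compact and nested. By Zorn's lemma there is a maximal settled pair $(S,a)$. It suffices to prove that $S=\Lambda$.

Suppose not. Starting from one player outside $S$ and repeatedly adjoining the sets $J_\nu\setminus S$, we find a non-empty countable $T\subseteq\Lambda\setminus S$ with $J_\nu\subseteq S\cup T$ for all $\nu\in T$. Freeze the players of $S$ at $a$, and those outside $S\cup T$ at arbitrary strategies. Give the players of $T$ the shared constraint $\cX'=\{x_T\mid x\in\cX_a\}$, which is non-empty, convex and compact. By the countable case this game has an equilibrium $a'\in\cX'$.

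Then $\cX_{(a,a')}\ne\emptyset$. Let $x\in\cX_{(a,a')}$, $\nu\in T$ and $y\in K_\nu(x)$. We have $(y,x_{-\nu})\in\cX_a$, so $y$ is a feasible deviation from $a'$ in the smaller game. The preferred set of $\nu$ at $a'$ in that game is $P_\nu(x)$, by the choice of $T$. Hence $y\notin P_\nu(x)$. So $(S\cup T,(a,a'))$ is settled, contrary to maximality.
\end{proof}

\begin{corollary}\label{cor}
Let $\Lambda$ be arbitrary, let each $C_\nu$ be norm compact, and give $C$ the strong topology. Let $\cX\subseteq C$ be non-empty, closed and convex. Let each $u_\nu:C\to\mathbb R$ be continuous and quasi-concave in $x_\nu$, and semistrictly so whenever $C_\nu$ is infinite dimensional. Then the game given by \eqref{payoff} and \eqref{shared} has an equilibrium.
\end{corollary}
\begin{proof}
By the Stone-Weierstrass theorem, $u_\nu$ is a uniform limit of a sequence of functions of finitely many coordinates. So it depends on countably many coordinates. Apply Proposition \ref{utility} and Theorem \ref{rosen}.
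\end{proof}

With the weak topologies, Theorem \ref{rosen} also covers closed bounded convex constraint sets in separable reflexive spaces, for countably many players with semistrictly quasi-concave payoffs as in Proposition \ref{utility}.

Our last result shows that the distinction by dimension in Theorem \ref{rosen} and Corollary \ref{cor} is unavoidable.

\begin{theorem}\label{dichotomy}
For a Banach space $Y$ the following are equivalent:
\begin{itemize}
\item[(i)] $Y$ is finite dimensional;
\item[(ii)] every jointly convex game with finitely many players, norm compact convex sets $C_\nu\subseteq Y$, a non-empty closed convex set $\cX\subseteq C$, and continuous payoffs $u_\nu:C\to\mathbb R$ that are quasi-concave in $x_\nu$, has an equilibrium.
\end{itemize}
If $Y$ is infinite dimensional, then (ii) fails for a game with three players, two of whom have payoffs that are concave in their own strategies.
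\end{theorem}
\begin{proof}
Corollary \ref{cor} shows that (i) implies (ii). Let $Y$ be infinite dimensional.

\emph{Step 1: strategies and constraint.} Let $M$ be the compact convex set of Borel probability measures on $[0,1]$, with the topology of weak convergence. Every infinite dimensional Banach space contains a normalized basic sequence $(e_n)_{n\ge1}$. The map $p\mapsto\sum_n2^{-n}(\int z^n\,dp)\,e_n$ is affine and continuous. It is injective because the moments determine $p$. So $M$ is affinely homeomorphic to a norm compact convex subset of $Y$, and the same holds for $[0,1]^2$. We may thus take $C_1=C_2=M$ and $C_3=[0,1]^2$, and write profiles as $(p_1,p_2,(a,b))$. Put
\[
m(p)=\int z\,dp,\qquad g(p)=p\big((0,1]\big),\qquad \cX=\{x\in C\mid g(p_1)+g(p_2)\le1\}.
\]
The function $g$ is affine and lower semi-continuous, so $\cX$ is closed and convex. It is non-empty since $g(\delta_0)=0$, where $\delta_z$ denotes the Dirac measure at $z$.

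\emph{Step 2: payoffs.} For $a,b,z\in[0,1]$ let
\[
h_a(z)=\min\Big\{z,\ a-\frac{a(z-a)}4\Big\},\qquad \theta=\theta(a,b)=\frac{3a}{4}\Big(\frac34+b\Big).
\]
The function $h$ is jointly continuous, and $h_0=0$. The minimum is given by its first entry for $z\le a$ and by its second entry for $z\ge a$. Hence, for $a>0$,
\begin{equation}\label{h}
h_a(0)=0,\qquad \tfrac34az\le h_a(z)\le a,\qquad h_a(z)=a\iff z=a .
\end{equation}
Define the continuous payoffs
\begin{align*}
u_1&=\min\Big\{\int h_a\,dp_1,\ \theta\Big\}+\max\Big\{0,\ m(p_1)-\frac34-b\Big\},\\
u_2&=-\int|z-b|\,dp_2,\\
u_3&=-\big(2a-m(p_1)\big)^2+b\,\Delta,\qquad \Delta=m(p_1)+\int z^2\,dp_2-2m(p_2)^2 .
\end{align*}
Then $u_2$ is affine in $p_2$ and $u_3$ is concave in $(a,b)$. If the second summand of $u_1$ is positive, then $\int h_a\,dp_1\ge\frac34a\,m(p_1)\ge\theta$. Therefore
\[
\{p_1\mid u_1\ge c\}=
\begin{cases}
\{p_1\mid\int h_a\,dp_1\ge c\},&c\le\theta,\\[2pt]
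\{p_1\mid m(p_1)\ge\frac34+b+c-\theta\},&c>\theta .
\end{cases}
\]
These sets are convex, so $u_1$ is quasi-concave in $p_1$.

\emph{Step 3: there is no equilibrium.} Suppose that $(p_1,p_2,(a,b))$ is one, and put $\gamma=1-g(p_1)$. Player 2 minimizes
\[
\int|z-b|\,dp=b\,(1-g(p))+\int_{(0,1]}|z-b|\,dp
\]
subject to $g(p)\le\gamma$. The unique minimizer, also when $b=0$, is $p_2=(1-\gamma)\delta_0+\gamma\delta_b$. Hence
\[
\Delta=m(p_1)+\gamma(1-2\gamma)b^2 .
\]
Optimality for player 3 gives $a=m(p_1)/2$. It also gives $b=1$ if $\Delta>0$ and $b=0$ if $\Delta<0$.

Suppose first that $m(p_1)=0$. Then $p_1=\delta_0$, $a=0$, $\gamma=1$ and $\Delta=-b^2$. This forces $b=0$, and so $p_2=\delta_0$. Player 1 can now move to $\delta_1$ and raise $u_1$ from $0$ to $1/4$, a contradiction.

Suppose next that $m(p_1)>0$, so that $a>0$. The measure $p'=(1-g(p_1))\delta_0+g(p_1)\delta_a$ is feasible for player 1. By \eqref{h},
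\begin{equation}\label{mass}
\int h_a\,dp_1\le a\,g(p_1)=\int h_a\,dp',
\end{equation}
with equality only if $p_1=p'$. Since $m(p')\le a<m(p_1)$, the inequality is strict. If $\int h_a\,dp_1<\theta$, then the payoff of player 1 equals $\int h_a\,dp_1$, and $p'$ gives strictly more. Hence $\int h_a\,dp_1\ge\theta$, and \eqref{mass} yields
\begin{equation}\label{last}
g(p_1)\ge\frac34\Big(\frac34+b\Big)\ge\frac9{16}.
\end{equation}
Thus $\gamma<1/2$, so $\Delta>0$ and $b=1$. Now \eqref{last} gives $g(p_1)\ge21/16>1$, which is impossible.
\end{proof}

\begin{remark}
In this game $K\equiv\cX$ is a regular envelope. All three preference maps have convex values and open graph in $C\times C_\nu$, and they satisfy $x_\nu\notin P_\nu(x)$. Players 2 and 3 satisfy (A1) by Proposition \ref{utility}. Consequently, directional mid-point continuity in (A1) cannot be replaced by relative mid-point continuity in Theorem \ref{main}, even for a single player.
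\end{remark}

\end{document}
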